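# Adaptive Influence Maximization under Matroid Constraints: Unwilling Seeds Break the 1/2 Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive influence maximization with multiple activations, a user who is asked to be a seed may refuse and may be asked again. We study this problem when the executed trials, successful or not, must form an independent set of a matroid in every realization. The objective is the spread of an independent cascade under full-adoption feedback, or any other adaptive monotone and adaptive submodular function. To our knowledge, the best previous ratio is the $1/2$ of the adaptive greedy policy.

We show that refusals help. Suppose that trials succeed independently, each with probability at most $\beta<1$. For every matroid, a simple randomized policy achieves ratio at least $1/2+(1-\beta)^3/32$. The same policy achieves $1-1/e-O(\beta\log(1/\beta))$ as $\beta\to0$, and the limit $1-1/e$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For partition matroids, a second policy achieves $0.5008$ with no restriction on the success probabilities, so it applies to ordinary adaptive submodular maximization as well. The policies use an oracle for conditional marginal gains. For independent cascades, sampling replaces the oracle in polynomial time with an arbitrarily small loss.

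## 1 Introduction

A campaign on a social network starts from a few recruited users, called seeds, and relies on them to reach everyone else. The influence maximization (IM) problem of Kempe et al. [14] asks for the seeds with the largest expected spread. In its adaptive version [9], the campaign observes the cascade of each seed before choosing the next.

Guo and Wu [11] pointed out that a chosen user need not agree. In their problem of adaptive IM with multiple activations (Adaptive-IMMA), each request is a *trial* that succeeds with some probability, and a user can receive several trials. They extended diminishing-return submodularity (dr-submodularity) on the integer lattice to the adaptive setting. They obtained the ratio $1-1/e$ under a single budget that holds in expectation.

A campaign usually has several limits, and they are often strict. A region has a quota, a recruiter can contact only certain users, and a user tolerates only a few requests. Matroids, and polymatroids on the lattice, are the standard model for such limits. Without adaptivity they still admit the ratio $1-1/e$, up to an arbitrarily small error [6, 18]. With adaptivity, the known guarantee is the ratio $1/2$ proved by Golovin and Krause in 2011 [10]. The non-adaptive algorithms build a fractional solution and round it at the end. An adaptive policy cannot do this directly, since it must commit to a trial in order to see its outcome.

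This paper shows that the unwillingness of seeds gives a way around that obstacle. Let $\beta$ be an upper bound on the success probabilities of the independent trials. We prove the following for every adaptive monotone and adaptive submodular objective, given an oracle for its marginal gains.

1. For every matroid and every $\beta<1$, the adaptive residual random greedy policy has ratio at least
$$
\max\left\{\frac12+\frac{(1-\beta)^3}{32},\ \Big(1-\frac1e\Big)\Big(1-\frac{\beta(\ln(1/\beta)-1+\beta)}{(1-\beta)^2}\Big)\right\}
$$
(Theorem 1). This tends to $1-1/e$ as $\beta\to0$, uniformly over all matroids and objectives.
2. For partition matroids with unit capacities, the same policy has ratio at least $(1-(1-\beta)^{1+1/\beta})/(1+\beta)$ (Theorem 2).
3. For every partition matroid, a policy that sometimes discards its observations and restarts has ratio at least $0.5008$, even if $\beta=1$ (Theorem 3).

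For independent cascades, these policies run in polynomial time with an arbitrarily small loss (Theorem 4). For every fixed rational $\beta$, beating $1-1/e$ by a constant is hard (Theorem 5). Table 1 gives some values.

**Table 1.** Proved ratios, rounded down.

| Constraint | $\beta=1$ | $\beta=0.5$ | $\beta=0.1$ | $\beta=0.01$ | $\beta\to0$ |
|---|---|---|---|---|---|
| Any matroid | 0.5 | 0.503 | 0.522 | 0.608 | $1-1/e$ |
| Partition matroid, unit capacities | 0.5008 | 0.583 | 0.623 | 0.631 | $1-1/e$ |

The idea behind Theorem 1 is as follows. Each executed trial blocks some other trials. The ratio $1/2$ arises when the blocked trials keep their value while the available ones lose theirs. Values change only when a trial succeeds. Thus a refused trial can affect future values only by changing which trials the policy executes later. We bound the number of such changes independently of the size of the matroid. When few of the changed trials succeed, the blocked trials lose value almost as fast as the others.

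We do not improve on $1/2$ for general matroids at $\beta=1$. We also do not treat budgets with unequal trial costs, which are not matroid constraints in general.

## 2 Related Work

**Submodular maximization over matroids:** For a monotone submodular function, the greedy algorithm has ratio $1/2$ [8] and the continuous greedy algorithm has ratio $1-1/e$ [6]. Soma and Yoshida [18] extended the latter to dr-submodular functions over polymatroids.

Our first policy is the adaptive form of the residual random greedy algorithm of Buchbinder et al. [5]. Buchbinder, Feldman and Garg [4] analyzed that algorithm for monotone functions and combined it with a split into two solutions to beat $1/2$ deterministically. Greedy in a random order beats $1/2$ for submodular welfare [15] and for partition matroids [3]. Theorem 3 borrows from these works the idea of comparing several greedy runs. Their proofs evaluate the function on parts of an optimal solution. We cannot do this, because a part of an adaptive solution depends on observations made by the rest.

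**Adaptive submodular maximization:** Golovin and Krause proved the ratio $1-1/e$ for a cardinality constraint [9] and $1/(p+1)$ for $p$ matroids [10]. Tang [19] studied non-monotone objectives. Asadpour and Nazerzadeh [1] reached $1-1/e$ for a matroid with a non-adaptive solution, assuming independent item states and a function that is submodular in those states. We make neither assumption. Small success probabilities also help in online matching with stochastic rewards [16].

**Adaptive influence maximization:** Huang et al. [13] gave efficient policies for a cardinality constraint. Hatano et al. [12] and Guo and Wu [11] studied repeated investment in a node under one budget. De Azevedo and Hennebelle [2] showed that the adaptivity gap under full-adoption feedback is at least $(3+\sqrt5)/2$. Hence non-adaptive solutions cannot guarantee even $1/2$ in general.

Our coupling argument measures how a small change affects a randomized algorithm, in the spirit of average sensitivity [20].

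## 3 Problem Formulation

This section defines the objective, the trials and the constraint.

### 3.1 Influence Model and Feedback

Let $V$ be a set of $n$ nodes. A random *realization* $\phi$, drawn from a finite set, assigns a state $\phi(u)$ to each node. Making $u$ a seed reveals $\phi(u)$. A *partial realization* $\psi$ lists the seeds $\operatorname{dom}(\psi)$ and their states. We write $\phi\sim\psi$ if $\phi$ agrees with $\psi$, and consider only partial realizations of positive probability.

The objective $f(A,\phi)$ is nonnegative, with $f(\emptyset,\phi)=0$. Its conditional marginal gain is
$$
\Delta(u\mid\psi)=\mathbb E\big[f(\operatorname{dom}(\psi)\cup\{u\},\phi)-f(\operatorname{dom}(\psi),\phi)\ \big|\ \phi\sim\psi\big].
$$

**Definition 1** ([9]). The objective is *adaptive monotone and adaptive submodular* if $0\le\Delta(u\mid\psi')\le\Delta(u\mid\psi)$ for all $u$ and all $\psi\subseteq\psi'$.

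We assume this throughout. The main example is the independent cascade model (IC-model). Each edge of a directed graph $G=(V,E)$ is independently live with a given probability, and $f(A,\phi)$ counts the nodes reachable from $A$ along live edges. Under full-adoption feedback, $\phi(u)$ gives the states of all edges leaving the nodes reachable from $u$.

Let $G(\psi)$ be the subgraph induced by the nodes that are not yet active. Then $\Delta(u\mid\psi)$ is the expected spread $\sigma_{G(\psi)}(u)$ if $u$ is inactive, and is zero otherwise. Definition 1 therefore holds [9].

### 3.2 Trials and Policies

Let $N$ be a finite set of trials. Trial $a$ is addressed to a node $u(a)$ and succeeds with probability $\beta_a\le\beta$, where $0<\beta\le1$. The outcomes are independent of each other and of $\phi$. A node becomes a seed when one of its trials succeeds. Each trial can be executed once, and repeated requests are distinct trials with the same node. Define the *weight*
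$$
w_\psi(a)=\beta_a\,\Delta(u(a)\mid\psi).
$$
Weights never increase, and **a refusal changes no weight**.

A *policy* chooses trials one at a time, using its observations and its own random bits. Its *value* is the expected objective of its final seed set. A *history* $\eta$ lists the executed trials, their outcomes and the resulting $\psi$. Put $\mu(a\mid\eta)=w_\psi(a)$ if $a$ has not been executed, and $\mu(a\mid\eta)=0$ otherwise. Selecting an executed trial again only repeats its known outcome.

Given a history, $\phi$ has the law $\Pr[\,\cdot\mid\phi\sim\psi]$ and the unused trials keep their original laws. Hence $\mu(a\mid\eta)$ is the conditional expected gain of selecting $a$. The value of a policy is the expected sum of these gains over its steps. Moreover, $\mu(a\mid\eta)$ does not increase as $\eta$ grows.

### 3.3 Problem Definition

Let $M$ be a matroid on $N$ with rank function $r$ and rank $k=r(N)$. We delete its loops, so each single trial is feasible.

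**Problem 1** (Matroid Adaptive-IMMA). Find a policy of maximum value among those whose set of executed trials is always independent in $M$.

We denote the optimal value by $\mathrm{OPT}$ and assume it is positive. Three cases show the scope of the problem.

- Give node $u$ a total of $b(u)$ identical trials, and require the vector of trial counts to lie in an integral polymatroid. The feasible sets of trials form a matroid [17, Chapter 44]. This is the lattice model of [11] with a polymatroid constraint.
- In a *partition matroid*, $N$ is divided into parts and each part has a capacity. A quota of $q$ requests to a group of users, with no cap per user, can be written as $q$ parts of unit capacity.
- With one trial per node and all $\beta_a=1$, we recover the matroid problem of [10].

**Remark 1.** Refusals do not help the ordinary greedy policy. Take disjoint audiences $Y_i,Z_i$ of size $q$ for $i=1,\dots,\ell$. Group 1 contains a node reaching $Y_i$ plus one private follower, and a node reaching $Z_i$. Group 2 contains a node reaching $Y_i$. Each group has a quota of $\lceil\ell/\beta\rceil$ trials, all with success probability $\beta$. Greedy spends almost all of the first quota on the sets $Y_i$. As $q,\ell\to\infty$, its value is $(1+o(1))q\ell$, while $\mathrm{OPT}=(2-o(1))q\ell$.

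## 4 The Properties

We first bound the optimum and then collect the matroid facts used in the analysis.

### 4.1 An Upper Bound on the Optimum

The following is the concatenation argument of [9].

**Lemma 1.** Let $\pi$ be any policy, feasible or not, with value $F$ and final history $\eta$. Then
$$
\mathrm{OPT}\le F+\mathbb E\Big[\max_{I\text{ independent}}\ \sum_{a\in I}\mu(a\mid\eta)\Big].
$$

*Proof.* Run $\pi$ and then an optimal policy $\pi^*$ on the same realization and trial outcomes. Give each policy only its own observations. The final seed set is the same in the opposite order. Since all conditional gains are nonnegative, the combined value is at least $\mathrm{OPT}$.

In the stated order, a trial $a$ selected by $\pi^*$ has conditional gain at most $\mu(a\mid\eta)$. The trials of $\pi^*$ form an independent set, which gives the bound. ∎

### 4.2 Properties of Residual Bases

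Order $N$ by decreasing $w_\psi$, breaking ties by a fixed rule. For $R\subseteq N$, let
$$
B_\psi(R)=\{a\in N:\ a\notin\operatorname{span}(R\cup\{\text{trials preceding }a\})\}.
$$
This set has $k-r(R)$ elements. For an independent set $S$, it is a maximum-weight base of the contraction $M/S$. Let $W_\psi(S)$ be its weight. For $a\notin\operatorname{span}(S)$, define the *weight blocked by $a$* as
$$
d_\psi(S,a)=W_\psi(S)-W_\psi(S+a).
$$

**Lemma 2.** Let $S$ be independent, let $\psi\subseteq\psi'$, and let $B=B_\psi(S)$. Then

(a) $0\le d_{\psi'}(S,a)\le d_\psi(S,a)$ for every $a\notin\operatorname{span}(S)$;

(b) $d_\psi(S,a)\le w_\psi(a)$ for every $a\in B$;

(c) $\sum_{a\in B}d_{\psi'}(S,a)\le W_{\psi'}(S)$.

*Proof.* Put $U_\theta=\{a:w_\psi(a)>\theta\}$. The greedy construction gives
$$
W_\psi(S)=\int_0^\infty\big(r(S\cup U_\theta)-|S|\big)\,d\theta .
$$
Subtracting the same formula for $S+a$ yields
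$$
d_\psi(S,a)=\int_0^\infty\mathbf 1[a\in\operatorname{span}(S\cup U_\theta)]\,d\theta .
$$
The level sets $U'_\theta$ of $w_{\psi'}$ satisfy $U'_\theta\subseteq U_\theta$, which proves (a). If $a\in B$ and $\theta\ge w_\psi(a)$, all of $U_\theta$ precedes $a$ and the indicator vanishes. This proves (b).

Finally, $B$ is independent in $M/S$. So at most $r(S\cup U'_\theta)-|S|$ of its elements lie in $\operatorname{span}(S\cup U'_\theta)$. Integrating proves (c). ∎

To compare two runs, define for independent sets $S,S'$ the distance
$$
K(S,S')=2r(S\cup S')-|S|-|S'|.
$$

**Lemma 3.** The symmetric difference of $B_\psi(S)$ and $B_\psi(S')$ has at most $K(S,S')$ elements. Adding a common element of these bases to both $S$ and $S'$ does not increase $K$. Adding an element of one base to its own set increases $K$ by at most one.

*Proof.* Both bases contain $B_\psi(S\cup S')$. They exceed it in size by $r(S\cup S')-|S|$ and $r(S\cup S')-|S'|$, respectively. This proves the first claim. The other two hold because one element increases $r(S\cup S')$ by at most one. ∎

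## 5 Algorithm and Theoretical Analysis

In this section we assume oracles for $\Delta$ and for independence in $M$. We scale the objective so that $\mathrm{OPT}=1$.

### 5.1 Adaptive Residual Random Greedy Policy

**Algorithm 1** (AdaptiveResidualGreedy).

1. Set $S:=\emptyset$ and $\psi:=\emptyset$.
2. While $|S|<k$:
   - Choose $a$ uniformly at random from $B_\psi(S)$.
   - Execute $a$ and set $S:=S+a$.
   - If $a$ succeeds, add $u(a)$ and its observed state to $\psi$.

The set $S$ is always independent. For the analysis we run the policy in continuous time, with each element of the current base chosen at rate one. Conditional on $\phi$, the pair $X_t=(S_t,\psi_t)$ is a finite Markov chain.

Let $F(t)$ be the value of the policy stopped at time $t$, and let $\alpha=F(\infty)$ be the value of Algorithm 1. Then $F(0)=0$ and
$$
F'(t)=\mathbb E\,W_{\psi_t}(S_t).\tag{1}
$$

### 5.2 Theoretical Analysis for General Matroids

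Assume $\beta<1$ and put $\lambda=1-\beta$. The next lemma bounds the effect of one refusal on later observations.

**Lemma 4.** Fix $\phi$, a state $(S,\psi)$ and $a\in B_\psi(S)$. The chains started at $(S,\psi)$ and $(S+a,\psi)$ can be coupled so that their partial realizations after time $h$ differ with probability at most $\beta(e^{\lambda h}-1)/\lambda$.

*Proof.* Give each trial a Poisson clock of rate one, and give each ring an independent uniform mark in $[0,1]$. When the clock of trial $c$ rings, a chain executes $c$ if $c$ is in its current base. The trial succeeds if the mark is at most $\beta_c$. Each chain then has the correct law.

Call a ring *one-sided* if exactly one chain executes the trial. Declare the coupling *broken* at the first one-sided ring with mark at most $\beta$. Until then, all one-sided trials are refused and all common trials have equal outcomes. So the two partial realizations agree.

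Let $K_t$ be the distance between the two sets of executed trials, and put
$$
m(t)=\mathbb E\big[K_t\,\mathbf 1[\text{unbroken at time }t]\big].
$$
We have $m(0)=1$. By Lemma 3, one-sided rings occur at rate at most $K_t$ while the coupling is unbroken. Only these rings can increase $K_t$, and each increases it by at most one. Each leaves the coupling unbroken with probability $\lambda$. Hence $m'\le\lambda m$, and $m(t)\le e^{\lambda t}$.

The probability of breaking by time $h$ is at most $\beta\int_0^h m(t)\,dt\le\beta(e^{\lambda h}-1)/\lambda$. ∎

We now measure what is blocked at time $s$ using the weights of a later time $t$. For $s\le t$, put
$$
\Psi(s,t)=\mathbb E\,W_{\psi_t}(S_s).
$$
Lemma 1 and (1) give
$$
\Psi(0,t)\ge1-F(t),\qquad \Psi(t,t)=F'(t).\tag{2}
$$

Fix $\phi$, a state $X=(S,\psi)$ and $a\in B_\psi(S)$. Execute $a$ and run the chain for a further time $h$, reaching a partial realization $\psi'$. Let $D(X,a,h)$ be the expectation of $d_{\psi'}(S,a)$. Define
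$$
L(s,t)=\mathbb E\sum_{a\in B_{\psi_s}(S_s)}D(X_s,a,t-s).
$$

The difference $W_{\psi_t}(S_s)-W_{\psi_t}(S_t)$ telescopes into the terms $d_{\psi_t}(S_{v-},a)$, one for each trial $a$ executed at a time $v\in(s,t]$. By the Markov property at that jump, the conditional expectation of such a term is $D(X_{v-},a,t-v)$. Each element of the current base is executed at rate one. Therefore
$$
\Psi(s,t)-\Psi(t,t)=\int_s^tL(v,t)\,dv.\tag{3}
$$
All these functions are continuous because the chain is finite.

**Lemma 5.** For $s\le t$, we have $L(s,t)\le F'(s)$ and
$$
L(s,t)\le\lambda\Psi(s,t)+\beta e^{\lambda(t-s)}F'(s).\tag{4}
$$
Consequently,
$$
\Psi(s,t)\le e^{\lambda(t-s)}\big(F'(t)+\beta(F(t)-F(s))\big).\tag{5}
$$

*Proof.* Fix $\phi$, $X_s=(S,\psi)$ and $a\in B_\psi(S)$, and put $h=t-s$. By Lemma 2(a,b), every later $\psi'$ satisfies $0\le d_{\psi'}(S,a)\le w_\psi(a)$. Together with (1), this proves $L(s,t)\le F'(s)$.

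Let $D^0_a$ and $D^+_a$ be the expectations of $d_{\psi'}(S,a)$ after running for time $h$ from $(S,\psi)$ and from $(S+a,\psi)$, respectively. Lemma 4 gives
$$
D^+_a\le D^0_a+\frac{\beta(e^{\lambda h}-1)}{\lambda}\,w_\psi(a).
$$
Trial $a$ is refused with probability at least $\lambda$, and a refusal leads to $(S+a,\psi)$. Since $D^+_a\le w_\psi(a)$, we obtain
$$
D(X_s,a,h)\le\lambda D^+_a+\beta w_\psi(a)\le\lambda D^0_a+\beta e^{\lambda h}w_\psi(a).
$$
The chain defining $D^0_a$ is the same for every $a$. Lemma 2(c) therefore gives
$$
\sum_{a\in B_\psi(S)}D^0_a\le\mathbb E[W_{\psi_t}(S)\mid X_s,\phi].
$$
Summing over $a$ and taking expectations proves (4).

By (3) and (4),
$$
\frac{\partial}{\partial s}\Big(e^{-\lambda(t-s)}\Psi(s,t)\Big)=e^{-\lambda(t-s)}\big(\lambda\Psi(s,t)-L(s,t)\big)\ge-\beta F'(s).
$$
Integrating from $s$ to $t$ and using (2) proves (5). ∎

**Theorem 1.** Let $f$ be adaptive monotone and adaptive submodular, and let $M$ be any matroid. Algorithm 1 has ratio at least $1/2$. If every trial succeeds with probability at most $\beta\in(0,1)$, its ratio is at least each of
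$$
\frac12+\frac{(1-\beta)^3}{32}
\qquad\text{and}\qquad
\Big(1-\frac1e\Big)\Big(1-\frac{\beta(\ln(1/\beta)-1+\beta)}{(1-\beta)^2}\Big).
$$

*Proof.* The bound $L(s,t)\le F'(s)$ does not use $\beta<1$. With (2) and (3) it gives $F'\ge1-2F$. Hence
$$
F(t)\ge\frac{1-e^{-2t}}2\ge t-t^2,\tag{6}
$$
and $\alpha\ge1/2$.

*The first bound.* Fix $h>0$. The final set $S_\infty$ is a base. So $W_{\psi_\infty}(\emptyset)$ is the sum of $d_{\psi_\infty}(S_{s-},a)$ over all executed trials $a$, where $s$ is the execution time of $a$. By Lemma 2(a), each term is at most $d_{\psi_{s+h}}(S_{s-},a)$. Lemma 1 and the argument for (3) give
$$
1-\alpha\le\int_0^\infty L(s,s+h)\,ds.
$$
By (4) and (5), the integrand is at most
$$
e^{\lambda h}\Big(\lambda F'(s+h)+\lambda\beta\big(F(s+h)-F(s)\big)+\beta F'(s)\Big).
$$
Since $\int_0^\infty(F(s+h)-F(s))\,ds\le h\alpha$, it follows that
$$
e^{-\lambda h}(1-\alpha)\le(1+\lambda\beta h)\alpha-\lambda F(h).
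$$
Use $\alpha\le1$, $e^{-\lambda h}\ge1-\lambda h$ and (6). After rearranging,
$$
1-\lambda h^2\le(2-\lambda^2h)\,\alpha .
$$
Taking $h=\lambda/4$ yields
$$
\alpha\ge\frac{1-\lambda^3/16}{2-\lambda^3/4}\ge\frac12+\frac{\lambda^3}{32}.
$$

*The second bound.* Put $s=0$ in (5) and use (2). This gives
$$
F'(t)\ge e^{-\lambda t}(1-F(t))-\beta F(t).
$$
Let $y$ solve the corresponding linear equation with $y(0)=0$. Then $F\ge y\ge0$. With $Q(t)=(1-e^{-\lambda t})/\lambda$, the equation reads
$$
\big((1-y)e^{Q}\big)'=\beta y\,e^{Q}.
$$
The right side is nonnegative, so $(1-y)e^Q\ge1$, that is, $ye^Q\le e^Q-1$.

Take $T=\ln(1/\beta)/\lambda$, so that $Q(T)=1$. On $[0,T]$, convexity gives $e^Q-1\le(e-1)Q$. Also $\int_0^TQ\,dt=(T-1)/\lambda$. Therefore
$$
e\,(1-y(T))\le1+\frac{\beta(e-1)(T-1)}{\lambda}.
$$
Thus $\alpha\ge y(T)\ge(1-1/e)(1-\beta(T-1)/\lambda)$, which is the stated expression. ∎

### 5.3 Partition Matroids

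With unit capacities, a refusal in one part has no effect on the choices in other parts. This gives a better bound.

**Theorem 2.** Let $f$ be adaptive monotone and adaptive submodular, and let $M$ be a partition matroid with unit capacities. If every trial succeeds with probability at most $\beta\in(0,1]$, Algorithm 1 has ratio at least
$$
\frac{1-(1-\beta)^{1+1/\beta}}{1+\beta}.
$$

*Proof.* The policy visits the parts in a uniformly random order and executes a heaviest trial of each. Give part $j$ a time $\tau_j$ and a mark $U_j$, all independent and uniform in $[0,1]$. Its chosen trial $a$ succeeds if $U_j\le\beta_a$. In this proof, $F(t)$ and $\psi_t$ refer to these times.

Let $m_j(\psi)$ be the largest weight in part $j$. Let $\psi^{-j}_t$ be the partial realization at time $t$ when part $j$ is omitted, and put $\rho_j(t)=\mathbb E\,m_j(\psi^{-j}_t)$. Then $F'=\sum_j\rho_j$.

The event $\{\tau_j\le t,\ U_j\le\beta\}$ has probability $\beta t$ and is independent of the run without $j$. Outside this event, $\psi_t=\psi_t^{-j}$. On it, $m_j(\psi_t)\le m_j(\psi^{-j}_{\tau_j})$. Hence
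$$
\mathbb E\,m_j(\psi_t)\le(1-\beta t)\rho_j(t)+\beta\int_0^t\rho_j(s)\,ds.
$$
Summing over $j$ and applying Lemma 1 gives $1-(1+\beta)F\le(1-\beta t)F'$. Integration yields $1-(1+\beta)F(t)\le(1-\beta t)^{1+1/\beta}$. Let $t\to1$. ∎

At $\beta=1$ this bound is $1/2$. To improve it without refusals, we let the policy ignore some of its observations.

Consider any partition matroid. Replace a part of capacity $c$ by $c$ *slots*, each of which may select any trial of that part. We may assume that no capacity exceeds the size of its part, so there are $k$ slots. From now on, $m_j(\eta)$ is the maximum of $\mu(a\mid\eta)$ over the part of slot $j$.

A *greedy run* starts from the empty history and visits slots in a given order. At each slot it selects a trial attaining $m_j$ for the run's own history. Define
$$
\omega(x)=\begin{cases}x^{-2},&1/8\le x\le1/2,\\[2pt] \dfrac{7}{8(1-x)},&1/2<x\le2/3,\end{cases}
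\qquad Z=\int_{1/8}^{2/3}\omega(x)\,dx=6+\frac78\ln\frac32<6.36 .
$$

**Algorithm 2** (RestartGreedy).

1. Give each slot $j$ an independent uniform time $\tau_j\in[0,1]$. Let $A$ be the greedy run in this order.
2. With probability $7/8$, execute all of $A$ and stop.
3. Otherwise, draw $x$ with density $\omega/Z$ and execute $A$ until time $1-x$.
4. Execute a new greedy run $A'$ on the remaining slots, in a fresh uniformly random order. This run starts from the empty history. If it selects a trial already executed, give it the known outcome.

Each slot selects one trial, so the policy is feasible. Let $\eta_t$ and $F(t)$ be the history and the value of $A$ at time $t$. Let $\eta_t^{-j}$ be its history when slot $j$ is omitted. Put $\rho_j(t)=\mathbb E\,m_j(\eta^{-j}_t)$, so that again $F'=\sum_j\rho_j$. Let $P(x)$ be the value of steps 3 and 4 for a fixed $x$.

**Lemma 6.** For $0<t<1$,
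$$
1\le2F(t)+(1-t)F'(t).\tag{7}
$$
For $0<x<1$ and $0\le z\le1-x$,
$$
1\le3F(1)-F(1-x/2)-F(z)+zF'(x)+\frac{P(x)-F(1-x)}2.\tag{8}
$$

*Proof.* The maximum in Lemma 1 is at most $\sum_jm_j(\eta)$. Apply the lemma to $A$ at time $t$. The slots with $\tau_j\le t$ contribute at most $F(t)$, because $m_j(\eta_t)\le m_j(\eta_{\tau_j-})$. The others contribute $(1-t)F'(t)$. This proves (7).

For (8), let $J=\{j:\tau_j>1-x\}$. Given $J$, draw new independent times $\tau'_j$, uniform in $[0,x]$ for $j\in J$ and uniform in $(x,1]$ otherwise. Unconditionally, these times are independent and uniform in $[0,1]$. Thus $A'$ is a greedy run with times $\tau'$, stopped at time $x$. Denote its histories by $\eta'_t$ and its trial at slot $j$ by $a'_j$. With
$$
g_j=\mu\big(a'_j\mid\eta_{1-x}\cup\eta'_{\tau'_j-}\big),
$$
we have $P(x)-F(1-x)=\mathbb E\sum_{j\in J}g_j$.

Now apply Lemma 1 to the possibly infeasible policy that executes all of $A$ and then $A'$:
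$$
1\le F(1)+\mathbb E\sum_{j\in J}\mu\big(a'_j\mid\eta_1\cup\eta'_{\tau'_j-}\big)+\mathbb E\sum_jm_j(\eta_1\cup\eta'_x).\tag{9}
$$

In the first sum, bound a term with $\tau_j\le1-x/2$ by $g_j$. Given $J$, the times $\tau_j$ for $j\in J$ are uniform in $(1-x,1]$ and independent of the numbers $g_j$. These terms therefore contribute at most $(P(x)-F(1-x))/2$. Bound each remaining term by $m_j(\eta_{\tau_j-})$. Their contribution is at most $F(1)-F(1-x/2)$.

In the second sum, the slots with $\tau_j>z$ contribute at most $F(1)-F(z)$ in the same way. If $\tau_j\le z$, then $j\notin J$, so $\eta'_x$ equals the history of the new run with $j$ omitted. That history is independent of $\tau_j$. Bounding the term by $m_j(\eta'_x)$ shows that these slots contribute at most $z\sum_j\rho_j(x)=zF'(x)$.

Substituting the four bounds into (9) proves (8). ∎

**Theorem 3.** Let $f$ be adaptive monotone and adaptive submodular, and let $M$ be any partition matroid. For arbitrary success probabilities, including probability one, Algorithm 2 has ratio at least $0.5008$.

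*Proof.* Put $H(v)=1/2-F(1-v)$. By (7), $H(v)/v^2$ is nondecreasing. Since $H(1)=1/2$, we have $H(v)\le v^2/2$. Define
$$
\delta=F(1)-\frac12\ge0,\qquad c(x)=3\delta+\frac12\Big(P(x)-\frac12\Big).
$$
Inequality (8) becomes
$$
F(z)-zF'(x)\le c(x)+H(x/2)+\frac{H(x)}2.\tag{10}
$$
We use it to bound $h=H(1/2)$ from both sides.

For $1/8\le x\le1/2$, take $z=x$. The last two terms of (10) total at most $3hx^2$. Divide by $x^2$ and integrate:
$$
8F(1/8)-2F(1/2)\le\frac98h+\int_{1/8}^{1/2}\frac{c(x)}{x^2}\,dx .
$$
Here $8F(1/8)\ge15/16$ and $2F(1/2)=1-2h$. Hence
$$
\frac78h\le\frac1{16}+\int_{1/8}^{1/2}\frac{c(x)}{x^2}\,dx.\tag{11}
$$

For $1/2\le x\le2/3$, take $z=1-x$ and put $h'=H(1/3)$. Note that $h'\ge-\delta$. Since $H(x)\le x^2/2$ and $H(x/2)\le9x^2h'/4$, inequality (10) gives
$$
(1-x)F'(x)\ge\frac12-\frac34x^2-\frac94x^2h'-c(x).
$$
Divide by $1-x$ and integrate. The left side becomes $h-h'$. With
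$$
I=\int_{1/2}^{2/3}\frac{x^2}{1-x}\,dx=\ln\frac32-\frac{19}{72}=0.14157\ldots,
$$
we obtain
$$
\begin{aligned}
h&\ge\frac12\ln\frac32-\frac34I+\Big(1-\frac94I\Big)h'-\int_{1/2}^{2/3}\frac{c(x)}{1-x}\,dx\\
&\ge0.0965-0.7\,\delta-\int_{1/2}^{2/3}\frac{c(x)}{1-x}\,dx.
\end{aligned}\tag{12}
$$

Combine (11) and (12). Using $\delta\ge0$ and $0.6125\le Z/2$, we get
$$
0.0219\le0.6125\,\delta+\int_{1/8}^{2/3}\omega(x)c(x)\,dx
\le4Z\Big(\frac78F(1)+\frac18\,\mathbb E_xP(x)-\frac12\Big).
$$
The value of Algorithm 2 is $\frac78F(1)+\frac18\mathbb E_xP(x)$. It is therefore at least $1/2+0.0219/25.44>0.5008$. ∎

## 6 Solution Framework by Sampling

Exact marginal gains are not available in the IC-model. The estimates need some care, since Lemma 4 requires that a refusal leave every weight unchanged.

**Theorem 4.** In the IC-model with full-adoption feedback, Algorithms 1 and 2 can be implemented in time polynomial in $|V|$, $|E|$, $|N|$ and $1/\varepsilon$, given an independence oracle for $M$. The constraint always holds, and each ratio in Theorems 1–3 decreases by at most $\varepsilon$.

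*Proof.* Put $\xi=\varepsilon/(4k)$. For an inactive node, $\sigma=\sigma_{G(\psi)}(u)$ lies in $[1,n]$. By a Chernoff bound, $O(n\xi^{-2}\log(1/p))$ simulations give an estimate in $[(1-\xi)\sigma,\sigma]$ with probability $1-p$. Active nodes receive the value zero. We use $O(kn)$ estimates, and choose $p$ so that some estimate fails with probability at most $\varepsilon/(2k)$.

Consider the ideal policy that replaces each failed estimate by the exact value. It agrees with the actual policy until the first failure. Every weight is at most $\mathrm{OPT}$, since a single trial is feasible. So the conditional gain after a failure is at most $k\,\mathrm{OPT}$. The actual policy thus loses at most $\varepsilon\,\mathrm{OPT}/2$ against the ideal one, which we now analyze.

In Algorithm 1, estimate the weights at the start and after each new seed, and at no other time. The $i$-th round of estimates uses the $i$-th of a list of independent random strings. Let $\hat w(a)$ be the smallest estimate so far for trial $a$. Then $\hat w$ never increases and $(1-\xi)w\le\hat w\le w$.

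Condition on the strings together with $\phi$, and let $\psi$ record the order of the seeds. Then $\hat w$ depends only on $\psi$. Let $\hat F(t)$ be the expected total estimated weight of the trials executed by time $t$, each taken at its execution. We have $(1-\xi)F\le\hat F\le F$, and Lemma 1 gives
$$
(1-\xi)\mathrm{OPT}\le\hat F(t)+\mathbb E\,\hat W_{\psi_t}(\emptyset).
$$
If $\hat F$ reaches $(1-\xi)\mathrm{OPT}$, we are done. Otherwise the proofs of Theorems 1 and 2 apply to $\hat w$ and $\hat F$, with $(1-\xi)\mathrm{OPT}$ in place of $\mathrm{OPT}$.

In Algorithm 2, give each slot an independent random string in each run. Its selected trial has gain at least $m_j-\xi\,\mathrm{OPT}$. Redefine $\rho_j(t)$ as the expected gain of the trial that slot $j$ would select at $\eta_t^{-j}$. Each sum in the proof of Lemma 6 acquires an error of at most $k\xi\,\mathrm{OPT}$. Thus (7) and (8) hold with $(1-2k\xi)\mathrm{OPT}$ in place of $\mathrm{OPT}$, and the proof of Theorem 3 applies. ∎

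## 7 Hardness

Small success probabilities do not permit a ratio above $1-1/e$, because repeated trials can simulate willing seeds.

**Theorem 5.** Fix a rational $\beta\in(0,1]$ and $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy for Problem 1 has ratio $1-1/e+\varepsilon$. This holds in the IC-model, for partition matroids with unit capacities, with all success probabilities equal to $\beta$.

*Proof.* Feige [7] proved that the following two cases are NP-hard to distinguish for a set system and an integer $\ell$: some $\ell$ sets cover the universe, or every $\ell$ sets cover at most a fraction $1-1/e+\varepsilon/2$ of it. We may assume that $\ell$ exceeds any given constant, since otherwise enumeration decides the question.

Let there be $p$ sets and $q$ elements. Create a node for each set and $p\ell$ nodes for each element. Join each set node to all copies of its elements by edges of probability one. Create $\lceil\ell/\beta\rceil$ parts of unit capacity, each containing one trial for every set node. Measure spread in units of $pq\ell$, so that the set nodes contribute at most $1/\ell$.

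We may assume that a policy uses every part. Its number $Y$ of successes is then binomial, and $\mathbb E|Y-\ell|\le\sqrt{\ell+1}+1$.

In the first case, take the covering sets in a uniformly random order and retry each until it accepts. This has value at least
$$
\mathbb E\min\{Y/\ell,1\}=1-O(\ell^{-1/2}).
$$
In the second case, averaging over subfamilies of size $\ell$ shows that any $Y$ sets cover a fraction at most $\max\{1,Y/\ell\}(1-1/e+\varepsilon/2)$. Every policy therefore has value at most
$$
1-1/e+\varepsilon/2+O(\ell^{-1/2}).
$$
For large $\ell$, repeated simulation of a policy with ratio $1-1/e+\varepsilon$ distinguishes the two cases with bounded error. ∎

## 8 Conclusion

We have studied adaptive seeding with repeated trials under a matroid constraint that holds in every realization. When the success probabilities are bounded away from one, a randomized greedy policy beats $1/2$ on every matroid. Its ratio tends to the optimal $1-1/e$ as these probabilities tend to zero. On partition matroids, restarting beats $1/2$ without any refusals.

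Two questions remain. The first is the optimal ratio for a fixed $\beta$. The second is whether $1/2$ can be beaten on general matroids when $\beta=1$. The proof of Theorem 3 does not answer it, because that proof needs the slots left for the second run to be independent of the observations of the first.
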